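# Unrolling at Logarithmic Depth by Learning the Regularizer and the Stepsizes Together

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the learning of a quadratic regularizer for a linear inverse problem. We ask how many gradient steps must be unrolled to reach the risk of bilevel learning if the unrolled algorithm still has to solve its own variational problem to relative accuracy $\delta$. With the regularizer frozen at the bilevel optimum, this takes on the order of $\sqrt\kappa$ steps, where $\kappa$ is the condition number. We show that learning the regularizer and the stepsizes together reduces the worst-case depth to $\log\kappa/\log(1+\delta)+O_\delta(1)$, with no loss of risk. We give matching bounds that are uniform in $\delta$, and the lower bounds also apply to momentum methods. Finally, we determine the cost in precision. Logarithmic depth needs on the order of $\log^2\kappa$ digits, while a polynomial gain over $\sqrt\kappa$ survives exactly when the stepsizes are uncertain by a factor smaller than $1+\delta$.

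## 1 Introduction

A variational method recovers an unknown $y$ from an observation $x$ by minimizing the sum of a data term and a regularizer. If examples are available, the regularizer can be learned. We study this for the energy
$$\tfrac12\|Az-x\|^2+\tfrac12\|Rz\|^2 \tag{1}$$
with a given forward operator $A$ and a learned matrix $R$. Bilevel learning chooses $R$ so that the exact minimizer of (1) has the smallest risk.

### 1.1 Algorithm unrolling

Unrolling [12] evaluates the risk at the $N$-th iterate of a solver for (1). The parameters of the solver can then be trained along with $R$.

#### 1.1.1 Comparison with bilevel learning

Brauer, Breustedt, de Wolff and Lorenz [4] compared the two approaches for $A=I$ and gradient descent with a constant stepsize. They showed that expressivity depends on the parity of $N$, and that all even depths give the same risk once the stepsize is learned. They also suggest that unrolling can converge faster because the model is trained with the algorithm in the loop. We make this suggestion into a quantitative question:

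> By how much can a learned regularizer accelerate its own solver without giving up any risk?

For this to make sense, the unrolled algorithm has to remain a solver. Indeed, three steps of a divergent iteration always attain the bilevel risk (Proposition 3.1). We therefore require that the $N$ steps reduce the distance to the minimizer of the learned energy by a factor $\delta<1$. Convergence constraints are also imposed in practice [9].

#### 1.1.2 Theoretical background

The optimal quadratic regularizer is known [1]. Let $\kappa$ be the condition number of the resulting energy. For $\delta\le1/2$, minimizing this energy takes on the order of $\sqrt\kappa\log(1/\delta)$ steps in the worst case. Chebyshev stepsizes achieve this [16], and learned stepsizes for a fixed energy have been interpreted in these terms [15].

Clustered spectra allow faster convergence [2, 6, 8]. Kelner et al. [13] obtain bounds that are polylogarithmic in $\kappa$ for a fixed number of well-conditioned clusters. Greenbaum [11] relates finite precision to polynomials that are small on intervals around the eigenvalues. Musco, Musco and Sidford [14] construct spectra with few points for which such polynomials need degree $\Omega(\kappa^{1/5})$.

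In all of these works the spectrum is given. In our problem the learner chooses it, subject to the condition that the optimal estimator is reproduced exactly. The closest observation we know of is empirical: Goyal et al. [10] hypothesize that a meta-learned Langevin method selects a prior that mixes faster than the true one.

Our proofs use three known ideas. These are logarithmic potentials of root distributions [6], the splitting of a spectrum into a part with one root per eigenvalue and a Chebyshev part [2, 3], and the representation of extremal polynomials as cosines [7].

### 1.2 Contribution

We determine the worst-case depth at which accurate unrolling attains the bilevel risk.

- For fixed $\delta$, the depth is $\log\kappa/\log(1+\delta)$ up to an additive constant. Uniformly in $\delta$, we determine it up to an absolute constant factor in $\kappa$ (Theorem 4.1).
- If accuracy must survive a relative error $\eta\le1/\kappa$ in the stepsizes, we determine the depth up to a factor depending only on $\delta$. It remains logarithmic exactly when $\log(1/\eta)$ is at least of order $\log^2\kappa$ (Theorem 4.3).
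- For fixed $\eta$, the order $\sqrt\kappa$ can be beaten if and only if $\eta<\log(1+\delta)$ (Theorem 4.4).

The mechanism is the same in all three cases. The regularizer rounds the eigenvalues of the optimal Hessian up into narrow clusters, on which the solver is fast. The truncation error of the solver then undoes the rounding exactly.

### 1.3 Organization

Section 2 fixes the model, and Section 3 reduces the question to one about polynomials. Section 4 states the best depths. Sections 5 and 6 discuss scope and open problems. The longer proofs are in Appendix A.

### 1.4 Notation

We write $\preceq$ for the semidefinite order, $\|\cdot\|$ for the Euclidean and spectral norms, $t_+=\max(t,0)$, and $\mathrm{Ch}_m$ for the Chebyshev polynomial of degree $m$. Logarithms are natural. The letters $c,C$ denote positive absolute constants, and a subscript $\delta$ allows dependence on $\delta$. Throughout,
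$$\kappa\ge4,\qquad 0<\delta<1,\qquad r=1+\delta,\qquad \ell=\log r .$$

With $\psi(t)=-\log(1-e^{-|t|})$ we have
$$\log|1-e^t|=t_+-\psi(t). \tag{2}$$
The function $\psi$ decreases in $|t|$, and $\int_0^\infty\psi=\pi^2/6$. For $t>0$,
$$\psi(t)\le\log(1+1/t),\qquad \sum_{d\ge1}\psi(dt)\le\frac{\pi^2}{6t}. \tag{3}$$

## 2 Model

As in [4], we work with the true risk.

### 2.1 The data model

We observe $x=Ay+\varepsilon$. The signal $y\in\mathbb R^n$ has second moment $\Sigma=\mathbb E\,yy^\top\succ0$. The noise is independent of $y$, with mean zero and covariance $\sigma^2I$, where $\sigma>0$. We call $(A,\Sigma,\sigma)$ a *problem*. The i.i.d. model of [4] is the case $A=I$, $\Sigma=\theta^2I+\mu^2\mathbf 1\mathbf 1^\top$.

### 2.2 Lower-level problem

Let $R\in\mathbb R^{n\times n}$ be such that $H=A^\top A+R^\top R$ is invertible. The minimizer of (1) is $\hat y=H^{-1}A^\top x$. Gradient descent with stepsizes $\omega_1,\dots,\omega_N>0$ satisfies
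$$z^N-\hat y=q(H)(z^0-\hat y),\qquad q(h)=\prod_{j=1}^N(1-\omega_jh).$$
Starting from $z^0=0$ gives the estimator
$$z^N=p(H)A^\top x,\qquad p(h)=\frac{1-q(h)}h .$$
We call $(R,\omega_1,\dots,\omega_N)$ a *scheme* of depth $N$. The polynomials $q$ that occur are those with $q(0)=1$ and only positive roots. We call them *schedules*.

For $\eta\ge0$, a scheme is **$(\delta,\eta)$-accurate** if
$$\|q(e^tH)\|\le\delta\qquad\text{for all }|t|\le\eta/2. \tag{4}$$
For $\eta=0$, this says that the $N$ steps contract the error by the factor $\delta$, so repeating them converges to $\hat y$. For $\eta>0$, the contraction must survive a common relative error in the stepsizes. By the min–max principle, (4) is equivalent to $\|q(H')\|\le\delta$ for all symmetric $H'$ with $e^{-\eta/2}H\preceq H'\preceq e^{\eta/2}H$.

### 2.3 Upper level problem

A linear estimator $T$ has the risk
$$\mathcal E(T)=\mathbb E\tfrac12\|Tx-y\|^2=\tfrac12\|(TA-I)\Sigma^{1/2}\|_F^2+\tfrac{\sigma^2}2\|T\|_F^2 .$$
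The following fact is classical; see [1].

**Lemma 2.1.** *The unique minimizer of $\mathcal E$ is $T_*=H_*^{-1}A^\top$, where $H_*=A^\top A+\sigma^2\Sigma^{-1}$. Bilevel learning attains it with $R=\sigma\Sigma^{-1/2}$.*

*Proof.* The risk is strictly convex, with optimality condition $T(A\Sigma A^\top+\sigma^2I)=\Sigma A^\top$. This holds for $T_*$ because $A^\top(A\Sigma A^\top+\sigma^2I)=H_*\Sigma A^\top$. ∎

The *condition number of a problem* is that of $H_*$. We define **$N_*(\kappa,\delta,\eta)$** as the least $N$ such that every problem with condition number at most $\kappa$, in any dimension, has a $(\delta,\eta)$-accurate scheme of depth at most $N$ with risk $\mathcal E(T_*)$.

## 3 Expressivity

### 3.1 Expressivity without an accuracy requirement

With a forward operator, the parity effect of [4] takes an extreme form.

**Proposition 3.1.** *Consider schemes with a constant stepsize, without condition (4).*

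1. *For odd $N\ge3$, every problem has a scheme of depth $N$ with risk $\mathcal E(T_*)$.*
2. *For even $N$, some problem with condition number at most $\kappa$ has none.*

*Proof.* (1) Take $\omega=1/\|H_*\|$. Then $p(2/\omega)=\omega$, and $p(h)\to\infty$ as $h\to\infty$. So each eigenvalue $s$ of $H_*$ has some $h\ge2/\omega>s$ with $p(h)=1/s$. Replacing each $s$ by its $h$ gives a matrix $H\succeq H_*\succeq A^\top A$ with $p(H)=H_*^{-1}$. Take $R=(H-A^\top A)^{1/2}$.

(2) Let $A=\operatorname{diag}(1,\sqrt\kappa)$ and $\Sigma=I$. An optimal scheme has $p(H)=H_*^{-1}$. Since $q\ge0$, we get $H_*-\sigma^2I\preceq H\preceq H_*$. Hence $q(H)=(H_*-H)H_*^{-1}$ has norm at most $\sigma^2$. But if $h_1<h_2$ are the eigenvalues of $H$, then $\|q(H)\|\ge\big(\frac{h_2-h_1}{h_2+h_1}\big)^N$. This is a contradiction for small $\sigma$. ∎

The scheme in part 1 has $\|q(H)\|\ge2\operatorname{cond}(H_*)-1$. It is a good estimator, but it does not minimize its energy.

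### 3.2 Expressivity of accurate unrolling

We say that a schedule $q$ **covers** $s>0$ if there is an $h\in[s,rs]$ with
$$q(h)=1-h/s\qquad\text{and}\qquad|q(e^th)|\le\delta\ \text{ for }|t|\le\eta/2 .$$
For $\eta=0$ the second condition follows from the first. It then suffices that
$$F_s(h)=q(h)-1+h/s$$
takes a value $\le0$ and a value $\ge0$ on $[s,rs]$. Note that $F_s(s)=q(s)$, and that $F_s\ge0$ at every root of $q$ in $[s,rs]$.

**Lemma 3.2.** *If a schedule of degree $N$ covers every point of some interval $[a,\kappa a]$, then $N_*(\kappa,\delta,\eta)\le N$. The resulting schemes satisfy $H_*\preceq H\preceq rH_*$.*

*Proof.* Rescale the stepsizes so that the covered interval contains the spectrum of $H_*=V\operatorname{diag}(s_i)V^\top$. Choose $h_i$ for $s_i$ as in the definition. Put $H=V\operatorname{diag}(h_i)V^\top$ and $R=(H-A^\top A)^{1/2}$. Then (4) holds, and $p(h_i)=1/s_i$ gives $p(H)A^\top=T_*$. ∎

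**Example 3.3.** Let $\eta=0$ and use the stepsizes $1,r^{-1},r^{-1},r^{-2},r^{-2},\dots,r^{-J},r^{-J}$. Then $q\le0$ on $[1,\infty)$, and $[s,rs]$ contains a root whenever $1\le s\le r^J$. Hence
$$N_*(\kappa,\delta,0)\le2\lceil\log\kappa/\ell\rceil+1 .$$
For $\kappa=10^6$ and $\delta=1/2$, this gives 71 steps. Chebyshev stepsizes need 659 steps for the same contraction.

**Example 3.4.** For $\kappa_1\ge2$ and odd $m$, let
$$\Pi(h)=\mathrm{Ch}_m\Big(\frac{\kappa_1+1-2h}{\kappa_1-1}\Big),\qquad Q=\frac{\Pi-1}{\Pi(0)-1}.$$
Then $Q$ is a schedule with roots in $[1,\kappa_1]$, and $Q\le0$ on $[1,\infty)$. Since $\Pi(0)\ge\frac12e^{2m/\sqrt{\kappa_1}}$, some $m\le C\sqrt{\kappa_1}\log(2/\delta)$ gives $Q\ge-\delta$ on $[1,\kappa_1]$. Then $F_s(s)\le0\le F_s(rs)$ whenever $[s,rs]\subset[1,\kappa_1]$. Taking $\kappa_1=2e^\eta\kappa$ yields
$$N_*(\kappa,\delta,\eta)\le Ce^{\eta/2}\sqrt\kappa\log(2/\delta). \tag{5}$$

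For the lower bounds we show that the regularizer cannot open gaps of ratio larger than $r$. Call a set $Z\subset[1,\infty)$ a **$\lambda$-net** if $1\in Z$ and $Z$ meets $[t,e^\lambda t]$ for every $t\in[1,\kappa/e]$.

**Lemma 3.5.** *Let $K\ge1$. Suppose that every problem with condition number at most $\kappa$ has a $(\delta,\eta)$-accurate scheme of depth at most $N$ and risk at most $K\mathcal E(T_*)$. Then for each $\lambda\in(\ell,1]$ there are a $\lambda$-net $Z$ and a polynomial $q$ of degree at most $N$, with $q(0)=1$, such that*
$$-\delta\le q(z)\le\delta^2/4,\qquad|q(e^tz)|\le\delta\qquad(z\in Z,\ |t|\le\eta/2).$$

*Proof.* Let $s_i=\kappa^{(i-1)/(n-1)}$, $M=\operatorname{diag}(s_i)$, $A=M^{1/2}$ and $\Sigma=I$. This problem has condition number at most $\kappa$, and $\mathcal E(T_*)\le\mathcal E(A^{-1})\le n\sigma^2/2$. The assumed scheme therefore satisfies
$$\|p(H)M-I\|\le\gamma:=\sigma\sqrt{Kn}.$$
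The symmetric matrix $M^{1/2}p(H)M^{1/2}$ is similar to $p(H)M$, so its eigenvalues are at least $1-\gamma$. For $\gamma<1$, this and $H\succeq M$ give
$$(1-\gamma)H^{-1}\preceq(1-\gamma)M^{-1}\preceq p(H)\preceq rH^{-1}.$$
Hence $q(H)\preceq\gamma I$ and $M\preceq H\preceq\frac r{1-\gamma}M$. The ordered eigenvalues of $H$ thus satisfy $s_i\le h_i\le\frac r{1-\gamma}s_i$.

Choose $n$ large and then $\sigma$ small, so that $\gamma\le\delta^2/4$ and $\frac r{1-\gamma}\kappa^{1/(n-1)}\le e^\lambda$. Then $Z=\{h_i/h_1\}$ and $q(h_1\,\cdot)$ have the stated properties. ∎

## 4 Best depths

### 4.1 Exact parameters

**Theorem 4.1.** *Let $X=\delta\log(2/\delta)\sqrt\kappa$. There are absolute constants $c,C$ such that*
$$\frac{2\log(1+cX)}{\log(1+\delta)}\ \le\ N_*(\kappa,\delta,0)\ \le\ \frac{2\log(1+CX)}{\log(1+\delta)} .$$
*In particular, for fixed $\delta$,*
$$N_*(\kappa,\delta,0)=\frac{\log\kappa}{\log(1+\delta)}+O_\delta(1).$$

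For $\delta\le1/2$, a frozen regularizer needs on the order of $X/\delta$ steps. Joint learning therefore gains a factor of order $X/\log(1+X)$, which is unbounded exactly when $X\to\infty$.

The lower bound rests on the next proposition, which is proved in Appendix A.1.

**Proposition 4.2.** *Let $0<\lambda\le1$, $L\ge\log2$ and $\lambda L^2\le100$. If a polynomial $q$ satisfies $q(0)=1$ and $|q|\le e^{-L}$ on a $\lambda$-net, then*
$$\deg q\ge\frac2\lambda\log(1+c\lambda L\sqrt\kappa).$$

*Proof of Theorem 4.1.* Put $L=\log(2/\delta)$.

*Lower bound.* Take $q$ and $Z$ from Lemma 3.5. The polynomial $(q+\delta/2)/(1+\delta/2)$ equals $1$ at $0$ and has modulus at most $\delta/2=e^{-L}$ on $Z$. Since $\ell L^2<2$, Proposition 4.2 applies for $\lambda$ close to $\ell$. Let $\lambda\downarrow\ell$ and use $\ell\ge\delta/2$.

*Upper bound.* For $X\le1$, (5) gives $N_*\le CX/\ell$. This suffices, because $\log(1+C'X)\ge X\log(1+C')$.

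Let $X>1$. Put $h_0=(\delta L)^{-2}>1$, so that $\kappa=h_0X^2$. Let $Q$ be the schedule of Example 3.4 for $\kappa_1=2h_0$; its degree is at most $C/\delta$. Define
$$I_0=\lceil4/\ell\rceil,\qquad J=\lceil2\log X/\ell\rceil,\qquad\rho_0=2h_0r^{I_0},\qquad\log(\rho_j/\rho_{j-1})=\ell(1-2^{-j-1}),$$
and
$$q(h)=Q(h)\prod_{i=0}^{I_0}\Big(1-\frac h{2h_0r^i}\Big)^2\prod_{j=1}^J\Big(1-\frac h{\rho_j}\Big).$$
This schedule has degree at most $(2\log X+C)/\ell$, and $\rho_J\ge\kappa$. By Lemma 3.2, it remains to show that it covers $[1,\rho_J]$.

If $1\le s\le2h_0/r$, then $-\delta\le q\le0$ on $[s,rs]$, because all additional factors lie in $[0,1]$ there. If $2h_0/r\le s\le\rho_0$, then $q(s)\le0$ and $[s,rs]$ contains a root. In both cases $s$ is covered.

Now let $\rho_{j-1}\le s\le\rho_j$. Then $\rho_j\in[s,rs]$, so we are done if $q(s)\le0$. Otherwise consider $h=r\rho_{j-1}\in[s,rs]$. We have $\log(h/\rho_j)=\ell2^{-j-1}$, so the simple root $\rho_j$ is the only root between $s$ and $h$. Thus $q(h)<0$.

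We estimate $\log|q(h)|$ by (2) and (3).

- Since $h\ge4h_0$, every linear factor of $Q$ has modulus at least $1$ at $h$.
- The double roots lie below $h$, at logarithmic distances at least $\ell,2\ell,\dots,(I_0+1)\ell$. They contribute at least $16/\ell-\pi^2/(3\ell)$.
- A root $\rho_l$ with $l\ge1$ and $l\ne j$ has logarithmic distance at least $|l-j|\ell/2$ from $h$. These roots contribute at least $\ell j(j-1)/4-2\pi^2/(3\ell)$.
- The root $\rho_j$ contributes at least $-j-2/\ell$.

Using $\ell j^2/4\ge2j-4/\ell$, we obtain
$$\log|q(h)|\ge4/\ell+\ell j(j-1)/4-j\ge0 .$$
Hence $q(h)\le-1$ and $F_s(h)\le-1+\delta<0$, so $s$ is covered. ∎

### 4.2 Small errors in the parameters

The construction above places eigenvalues very close to roots of $q$. The next theorem shows that such sensitivity is unavoidable.

**Theorem 4.3.** *Let $0<\eta\le1/\kappa$ and $\alpha=\big(\log(1+\delta)\log(1/\eta)\big)^{-1/2}$. Then*
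$$c_\delta\frac{\kappa^\alpha-1}\alpha\le N_*(\kappa,\delta,\eta)\le C_\delta\frac{\kappa^\alpha-1}\alpha .$$

See Appendix A.3 for the proof. For fixed $\delta$, it follows that the depth is $O(\log\kappa)$ if and only if $\log(1/\eta)=\Omega(\log^2\kappa)$. For $\eta=\kappa^{-a}$ with fixed $a\ge1$, the depth has order
$$\sqrt{\log\kappa}\,\exp\sqrt{\frac{\log\kappa}{a\log(1+\delta)}} ,$$
which still grows more slowly than every power of $\kappa$.

### 4.3 Errors of fixed size

**Theorem 4.4.** *Fix $\delta$ and $\eta>0$, and let $\kappa\to\infty$.*

1. *If $\eta<\log(1+\delta)$, then $N_*(\kappa,\delta,\eta)=O(\kappa^a)$ for some $a=a(\delta,\eta)<1/2$.*
2. *If $\eta\ge\log(1+\delta)$, then $N_*(\kappa,\delta,\eta)=\Theta(\sqrt\kappa)$.*

See Appendix A.4 for the proof.

**Remark 4.5.** All lower bounds are derived from Lemma 3.5, and none uses the location of the roots of $q$. They remain valid if the risk is only required to be within a fixed factor of the bilevel risk. They also hold for every method with output $p(H)A^\top x$, where $p$ has degree less than $N$ and does not depend on $x$. This includes the heavy ball method and Nesterov's method with learned coefficients.

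## 5 Discussion

**The role of depth.** In [4], a learned stepsize makes the depth almost irrelevant. Once the scheme has to solve its lower-level problem, depth matters again, and this is already true for denoising.

To see this, let $A=I$ and $\delta\le1/3$. Choose $\Sigma$ so that $H_*$ has a fine geometric spectrum in $[2,2\kappa]$. An accurate scheme with $p(H)=H_*^{-1}$ satisfies $(1-\delta)H_*\preceq H\preceq(1+\delta)H_*$, so its normalized spectrum is a $3\delta$-net. Proposition 4.2 with $L=\log(1/\delta)$ then gives the lower bound of Theorem 4.1 up to an absolute factor.

**What is learned.** In Lemma 3.2, $H$ commutes with $H_*$ and lies between $H_*$ and $rH_*$. The exact minimizer of the learned energy therefore satisfies $\|\hat y-T_*x\|\le\delta\|T_*x\|$. The learned model is a slightly over-regularized version of the bilevel model. The $N$-th iterate overshoots its minimizer by exactly the amount that removes the excess.

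**Sensitivity.** Brauer et al. suspect that training misses certain optima because they are too steep. Theorem 4.3 proves a sensitivity statement of this kind for our problem. In the worst case, every accurate optimal scheme of depth $O(\log\kappa)$ loses its accuracy under some relative change of the stepsizes of size $\exp(-\Omega(\log^2\kappa))$.

**Limitations.** Our results concern expressivity. The matrix $R$ is unrestricted, so a single step can be as expensive as applying a precomputed inverse. Condition (4) describes fixed perturbations of the parameters and does not model rounding errors within the iteration. We do not claim that training finds the schemes constructed here.

## 6 Conclusion and outlook

A regularizer that is learned together with its solver can lower the necessary depth from order $\sqrt\kappa$ to order $\log\kappa$ at no cost in risk. The size of the gain is governed by the accuracy asked of the solver and by the precision of the parameters.

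We have not determined the best exponent in Theorem 4.4(1). It also remains open how much of the gain survives when $R$ has few rows or consists of short filters.

## Appendix A. Further proofs

### A.1 Proof of Proposition 4.2

For a finite set $S\subset Z$, give each $\xi\in S$ the weight
$$w(\xi)=\prod_{\xi'\in S\setminus\{\xi\}}|1-\xi/\xi'|^{-1}.$$
If $|S|>\deg q$, Lagrange interpolation at $0$ yields $1\le e^{-L}\sum_\xi w(\xi)$. We construct $S$ with
$$\sum_\xi w(\xi)\le e^{L/2}+\tfrac14<e^L,$$
which forces $\deg q\ge|S|$.

*Low nodes.* Let $D=(40/L)^2$, so that $\lambda/D\le1/16$. Put $y_i=1+Di^2$. Let $m\ge0$ be the largest integer with $m\lambda\le1/16$ and $y_m\le\kappa/e$. Choose $x_0=1$ and $x_i\in Z\cap[y_i,e^\lambda y_i]$ for $1\le i\le m$. Set
$$W=\prod_{j=1}^m\Big(1+\frac1{Dj^2}\Big)\le\frac{\sinh(\pi/\sqrt D)}{\pi/\sqrt D}\le e^{\pi/\sqrt D}.$$
Among the low nodes alone, $x_0$ has weight at most $W$. For $i\ge1$,
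$$\prod_{0\le j\le m,\ j\ne i}|1-y_i/y_j|^{-1}=\frac{2W}{y_i}\,\frac{m!^2}{(m-i)!\,(m+i)!}\le\frac{2W}{Di^2}e^{-i^2/(2m)} .$$
Replacing the $y$'s by the $x$'s changes $|1-y_i/y_j|$ by a relative amount of at most
$$\frac{2\lambda y_i}{|y_j-y_i|}\le\frac i{4|j^2-i^2|}\le\frac14 .$$
In particular, the nodes are distinct. Partial fractions give $\sum_{j\ne i}i/|j^2-i^2|\le3+\log i$. So the replacement increases the weight by a factor of at most $e^{(3+\log i)/2}\le5\sqrt i$.

*High nodes.* Let $K$ be a large absolute constant and $h_1=KD/\lambda^2$. Put $t_0=0$ and $t_{j+1}=t_j+\lambda(1+2^{-j})$. For each $j\ge0$ with $h_1e^{t_j}\le\kappa/e$, choose
$$z_j\in Z\cap[h_1e^{t_j},h_1e^{t_j+\lambda}].$$
Let $S$ consist of all low and high nodes. For every $i\le1/(16\lambda)$ we have $e\,y_i\le h_1/K$. Hence $x_i\le h_1/K$, and if high nodes exist, then $m+1>1/(16\lambda)$.

*Weights of the low nodes.* Since $\sum_j1/z_j\le2/(\lambda h_1)$, the high nodes multiply the weight of $x_i$ by at most
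$$\exp\big(4x_i/(\lambda h_1)\big)\le\exp\big((1+i^2/m)/K\big),$$
where $i^2/m$ is read as $0$ for $i=0$. For large $K$, the low nodes therefore have total weight at most
$$e^{1/K}W\Big(1+\frac{10}D\sum_{i\ge1}i^{-3/2}\Big)\le\exp\Big(\frac1K+\frac{10}{\sqrt D}\Big)\le e^{L/2}.$$
Here we used $1+t^2\le e^t$ for $t\ge0$.

*Weights of the high nodes.* The neighbours of $z_j$ have logarithmic distance at least $\lambda2^{-j}$ from it. Any other $z_l$ has distance at least $(|l-j|-1)\lambda$. By (2) and (3),
$$-\log w(z_j)\ge\frac{\log(K-1)}{16\lambda}+\frac{\lambda j(j-1)}2-2j-\frac6\lambda .$$
Since $\lambda j^2/2\ge4j-8/\lambda$, this is at least $j+2$ for large $K$. The high nodes thus have total weight less than $1/4$.

*Counting.* Let $Y=\lambda L\sqrt\kappa$. The number of low nodes is
$$m+1\ge\min\Big\{\frac1{16\lambda},\sqrt{\frac{\kappa/e-1}D}\Big\}\ge\frac{c\min(1,Y)}\lambda .$$
Since $t_j\le\lambda(j+2)$ and $\kappa/h_1=Y^2/(1600K)$, there are at least $(2\log Y-C)/\lambda$ high nodes. Use the first bound for bounded $Y$ and the second for large $Y$. This gives $\lambda|S|\ge2\log(1+c'Y)$ with an absolute $c'>0$. ∎

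### A.2 From small polynomials to covering schedules

Both remaining upper bounds use the following lemma.

**Lemma A.1.** *Let $\eta>0$ and $0<\epsilon\le\ell/10$. Put*
$$\ell'=\ell-3\epsilon,\qquad\eta'=\eta+\min(\eta,\epsilon),\qquad J=\lceil\log(2\kappa/\epsilon)/\ell'\rceil,$$
$$E=\{e^{j\ell'+t}:\ j=0,\dots,J,\ |t|\le\eta'/2\}.$$
*If a real polynomial $P$ of degree at most $m$ satisfies $P(0)=1$ and $|P|\le e^{-1/\epsilon}$ on $E$, then $N_*(\kappa,\delta,\eta)\le20m$.*

*Proof.* We may assume that $P$ minimizes $\max_E|P|$ among polynomials of degree at most $m$ with $P(0)=1$. Put $\Pi=P/\max_E|P|$, so that $\Pi(0)\ge e^{1/\epsilon}$.

By the alternation theorem [5] for the Haar system $h,\dots,h^m$, the polynomial $\Pi$ takes the values $\pm1$ alternately at $m+1$ points of $E$. So for each $\tau\in(-1,1)$, $\Pi-\tau$ has $m$ simple roots in the convex hull of $E$. Consequently $\Pi$ has no critical value in $(-1,1)$, and the complex preimage $\Pi^{-1}([-1,1])$ lies in that convex hull.

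On each component $B$ of this preimage, $\Pi$ attains both $1$ and $-1$. We can write $\Pi=\cos\theta$ on $B$, with $\theta$ increasing and $\theta'=|\Pi'|/\sqrt{1-\Pi^2}$.

*Step 1: $\Pi$ oscillates quickly.* For $\xi\in B$ with $|\Pi(\xi)|<1$, we claim
$$\theta'(\xi)\ge\frac1{2\epsilon\xi}\qquad\text{and}\qquad\theta'(\xi)\ge\frac1{|B|}. \tag{6}$$

Let $G=\log|\Pi+\sqrt{\Pi^2-1}|$, with the branch for which $G\ge0$. This function is harmonic in the upper half-plane, continuous on its closure, and of logarithmic growth. It is therefore the Poisson integral of its boundary values. Its normal derivative at $\xi$ is $\theta'(\xi)$. Using $(\xi-t)^2\le2(\xi^2+t^2)$, we get
$$\theta'(\xi)=\frac1\pi\int_{\mathbb R}\frac{G(t)\,dt}{(\xi-t)^2}\ge\frac{G(i\xi)}{2\xi}\ge\frac{\log|\Pi(i\xi)|}{2\xi}.$$
All roots of $\Pi$ are real, so $|\Pi(i\xi)|\ge\Pi(0)$. This proves the first bound.

Let $S_\pm=\sum(\xi-\zeta)^{-2}$, where $\zeta$ runs through the roots of $\Pi\mp1$ with multiplicity. Since $S_\pm=-(\log|\Pi\mp1|)''$, direct differentiation gives
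$$\theta'^2=\frac{1-\Pi}2S_++\frac{1+\Pi}2S_- .$$
Both sums contain a root in $B$, so $S_\pm\ge|B|^{-2}$. This proves the second bound.

*Step 2: a full oscillation near each centre.* Let $B$ be the component containing $e^{j\ell'}$. Remove logarithmic length $\eta/2$ from each of its ends. The remaining core contains $e^{j\ell'}$ and has logarithmic length $d\ge\min(\eta,\epsilon)$.

If $d\ge\epsilon$, let $B_j$ be a subinterval of the core that contains $e^{j\ell'}$ and has logarithmic length $\epsilon$. By the first bound in (6), $\theta$ increases by at least $1/2$ on $B_j$.

If $d<\epsilon$, let $B_j$ be the core. In this case $\eta\le d$, so $B$ has logarithmic length at most $2d$. By the second bound, $\theta$ increases by at least $|B_j|/|B|\ge e^{-2\epsilon}/2>1/3$.

In either case, $\widetilde\Pi=\mathrm{Ch}_{20}\circ\Pi=\cos20\theta$ takes both values $\pm1$ on $B_j$. Moreover, $|\widetilde\Pi|\le1$ within logarithmic distance $\eta/2$ of $B_j$.

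*Step 3: normalization.* We have $\widetilde\Pi(0)\ge e^{1/\epsilon}\ge1+2/\delta$. So there is a $\xi_0\in[0,\min E)\subset[0,1)$ with $\widetilde\Pi(\xi_0)=1+2/\delta$. Then
$$q(h)=\tfrac\delta2\big(\widetilde\Pi(h+\xi_0)-1\big)$$
is a schedule of degree $20m$.

If $h+\xi_0=\xi\in B_j$, then $e^th+\xi_0$ lies between $\xi$ and $e^t\xi$. Thus $-\delta\le q(e^th)\le0$ for $|t|\le\eta/2$, and $q$ covers $s=h/(1-q(h))$.

Suppose $e^{j\ell'}\ge2/\epsilon$. Then every $h\in B_j-\xi_0$ satisfies $j\ell'-2\epsilon\le\log h\le j\ell'+\epsilon$. Since $q$ takes the values $0$ and $-\delta$ on this interval, by continuity it covers all $s$ with
$$j\ell'+\epsilon-\ell\le\log s\le j\ell'-2\epsilon .$$
These ranges have length $\ell'$ and abut. By the choice of $J$, their total length is at least $\log\kappa$. Lemma 3.2 completes the proof. ∎

### A.3 Proof of Theorem 4.3

Put $b=\log(1/\eta)\ge\log\kappa$, so that $\alpha=(\ell b)^{-1/2}$.

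*Upper bound.* By (5), we may assume that $\kappa$ is large in terms of $\delta$. We may also assume $b\le\log^2\kappa$. Indeed, $N_*$ is nondecreasing in $\eta$, and for $b\ge\log^2\kappa$ the claimed bound has order $\log\kappa$.

Let $b'=b-\log2$, $\epsilon=1/b'$ and $\gamma=\sqrt{\ell/b'}$. In the notation of Lemma A.1, take
$$P(h)=\prod_{i=0}^J(1-he^{-i\ell'})^{m_i},\qquad m_i=\lfloor2e^{\gamma i}\rfloor .$$
Consider $h=e^{j\ell'+t}\in E$. Then $|t|\le\eta\le\epsilon$. The number $|1-he^{-i\ell'}|$ is at most $1$ for $i>j$, at most $2\eta=e^{-b'}$ for $i=j$, and at most $e^{(j-i)\ell}$ for $i<j$. Also,
$$\sum_{i=0}^{j-1}(j-i)e^{\gamma i}\le(e^{\gamma j}-1)\sum_{d\ge1}de^{-\gamma d}\le\frac{e^{\gamma j}-1}{\gamma^2}.$$
Therefore
$$\log|P(h)|\le-b'(2e^{\gamma j}-1)+2b'(e^{\gamma j}-1)=-1/\epsilon .$$

Lemma A.1 gives $N_*\le40e^{\gamma(J+1)}/\gamma$. Here $\gamma$ is comparable to $\alpha$, and $\gamma(J+1)=\alpha\log\kappa+O_\delta(1)$. Since $\alpha\log\kappa\ge1$, the upper bound follows.

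*Lower bound.* Take $q$ and $Z$ from Lemma 3.5, with $N=N_*$ and $\lambda\le\min(1,\ell+1/b)$. Let $v_i$ be the logarithms of the moduli of the roots of $q$. Put $\nu(t)=\#\{i:v_i\le t\}$ and $\Lambda=\log\kappa-1$. By (2) and the reverse triangle inequality, $|q(e^u)|\le\delta$ implies
$$\sum_i(u-v_i)_++\log(1/\delta)\le\sum_i\psi(u-v_i). \tag{7}$$

*Step 1: the number of roots grows exponentially.* Let $\psi_\eta(t)$ be the mean of $\psi$ over $[t-\eta/2,t+\eta/2]$. This function is even and decreases in $|t|$, and (3) gives $\psi_\eta(0)\le b+2$. Put $\bar\psi(t)=\max_{[t,t+\lambda]}\psi_\eta$.

For $u\in[0,\Lambda]$, average (7) over the window of length $\eta$ around a point of $\log Z$ in $[u,u+\lambda]$. This gives
$$\sum_i\big[\bar\psi(u-v_i)-(u-v_i)_+\big]\ge0. \tag{8}$$

For $0<\beta\le1/2$ we have $\int\bar\psi(t)e^{\beta|t|}dt\le(1+2\beta)\ell b+C$. Define $\beta$ by $1/\beta=\sqrt{\ell b}+C_1$, with a large absolute constant $C_1\ge2$. Then this integral is at most $\beta^{-2}$.

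Fix $t\in[0,\Lambda]$, and set
$$g(u)=\cosh\beta(\Lambda-u),\qquad\Phi(v)=\beta^2\int_t^\Lambda g(u)\big[\bar\psi(u-v)-(u-v)_+\big]du .$$
For $v\le\Lambda$ we have $\beta^2\int_v^\Lambda(u-v)g(u)\,du=g(v)-1$. We distinguish three cases.

- If $t<v\le\Lambda$, then $g(u)\le g(v)e^{\beta|u-v|}$ gives $\Phi(v)\le1$.
- If $v>\Lambda$, then $g(u)\le e^{\beta|u-v|}$ on $[t,\Lambda]$ gives $\Phi(v)\le1$.
- If $v\le t$, then $\int_0^\infty\bar\psi=\pi^2/6\le\beta^{-2}/2$ gives $\Phi(v)\le1-g(t)/2$.

By (8), $0\le\sum_i\Phi(v_i)\le N-\nu(t)g(t)/2$. Hence
$$\nu(t)\le4Ne^{-\beta(\Lambda-t)}. \tag{9}$$
This holds trivially for $t>\Lambda$ as well.

*Step 2: there are many small roots.* We have $\psi(t)\le2e^{-|t|}$ for $|t|\ge1$. Applying (7) at a point of $\log Z$ in $[u,u+1]$ therefore shows that $\sum_ie^{-|u-v_i|}\ge c_\delta$ for all $u\in[0,\Lambda]$. Integrate this over $[0,a]$, where $a=\min(\Lambda,1/\beta)$, and use (9):
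$$c_\delta a\le2\sum_i\min(1,e^{a-v_i})=2\int_a^\infty\nu(t)e^{a-t}dt\le16e\,Ne^{-\beta\Lambda}.$$
Thus $N\ge c_\delta\,ae^{\beta\Lambda}\ge c_\delta\int_0^\Lambda e^{\beta t}dt$.

Finally, $0\le\alpha-\beta\le C_\delta/b$ and $\log\kappa\le b$. So the last integral is comparable to $\int_0^{\log\kappa}e^{\alpha t}dt=(\kappa^\alpha-1)/\alpha$. ∎

### A.4 Proof of Theorem 4.4

*Part 2.* The upper bound is (5). For the lower bound, let $\lambda\downarrow\ell$ in Lemma 3.5. The resulting polynomials have degree at most $N=N_*$ and are bounded on $[1,e^{\eta/2}]$, so a subsequence converges.

Every point of $[1,\kappa/e]$ is within logarithmic distance $\lambda/2$ of the net. Since $\eta\ge\ell$, the limit $q$ satisfies $|q|\le\delta$ on this whole interval, and $q(0)=1$. The extremal property of the Chebyshev polynomials [5] gives
$$\frac1\delta\le\mathrm{Ch}_N\Big(\frac{\kappa+e}{\kappa-e}\Big)\le e^{CN/\sqrt\kappa}.$$

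*Part 1.* Fix $\epsilon\le\ell/10$ with $\eta+4\epsilon<\ell$, and use the notation of Lemma A.1. Then $\eta'<\ell'$.

Let $f(t)=\log|1-e^t|$. Expanding $\psi$ in (2) gives, for $0<\operatorname{Re}s<1$,
$$\widehat f(s):=\int_{\mathbb R}f(t)e^{-st}dt=\frac1{s^2}-\sum_{d\ge1}\frac2{d^2-s^2}=\frac{\pi\cot\pi s}s .$$
This function vanishes at $s=1/2$ and has no non-real zeros.

*Step 1: a density of roots.* Since $\eta'<\ell'$, there is a continuous $\ell'$-periodic function with mean zero that equals $-3$ on $[-\eta'/2,\eta'/2]$. A suitable Fejér mean of it is a real trigonometric polynomial
$$\phi(u)=\sum_{l\ne0}\phi_le^{i\chi_lu},\qquad\chi_l=2\pi l/\ell',$$
with $\phi\le-2$ on $\log E$. For $a\in[1/4,1/2]$, define the real function
$$w_a(v)=W+\sum_{l\ne0}\frac{\phi_le^{i\chi_lv}}{\widehat f(a+i\chi_l)} .$$
Choose $W$ so large that $W/2\le w_a\le2W$ for all these $a$. Then fix $a<1/2$ with $W\widehat f(a)\le1$. None of these choices depends on $\kappa$.

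For $K>0$, let $d\mu=Ke^{av}w_a(v)\,dv$. For $u\in\log E$,
$$\int f(u-v)\,d\mu(v)=Ke^{au}\big(W\widehat f(a)+\phi(u)\big)\le-Ke^{au}. \tag{10}$$

*Step 2: discretization.* Choose $\tau>0$ small and $D$ large, so that the integral of $2W\psi(t)e^{at}$ over $[-\tau,\tau]\cup[D,\infty)$ is at most $1/2$. Put $v_0=-\infty$, and define $v_i$ by $\mu((-\infty,v_i])=i$. Let
$$m=\lfloor\mu((-\infty,J\ell'+1+D])\rfloor,\qquad P(h)=\prod_{i=1}^m(1-he^{-v_i}).$$

Fix $u\in\log E$, say $v_j\le u<v_{j+1}$. The function $v\mapsto f(u-v)$ decreases for $v<u$ and increases for $v>u$. So $f(u-v_i)$ is at most its $\mu$-integral over $(v_{i-1},v_i)$ if $i\le j$, and at most its $\mu$-integral over $(v_i,v_{i+1})$ if $i>j$.

Summing over $i\le m$ omits only $(v_j,v_{j+1})$, which has mass one, and $(v_{m+1},\infty)\subset(u+D,\infty)$. On these sets we use $-f\le\psi$. With (10) and $u\ge-1$, we obtain
$$\log|P(e^u)|\le-Ke^{au}+\tfrac12Ke^{au}+\psi(\tau)\le-K/4+\psi(\tau).$$
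This is at most $-1/\epsilon$ for some $K$ independent of $\kappa$. Since $m=O(e^{aJ\ell'})=O(\kappa^a)$, Lemma A.1 proves the claim. ∎

## References

[1] G. S. Alberti, E. De Vito, M. Lassas, L. Ratti, M. Santacesaria. Learning the optimal Tikhonov regularizer for inverse problems. *NeurIPS* 34, 2021.

[2] O. Axelsson, G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* 48, 1986.

[3] B. Beckermann, A. B. J. Kuijlaars. Superlinear convergence of conjugate gradients. *SIAM J. Numer. Anal.* 39, 2001.

[4] C. Brauer, N. Breustedt, T. de Wolff, D. A. Lorenz. Learning variational models with unrolling and bilevel optimization. arXiv:2209.12651.

[5] E. W. Cheney. *Introduction to Approximation Theory*. McGraw-Hill, 1966.

[6] T. A. Driscoll, K.-C. Toh, L. N. Trefethen. From potential theory to matrix iterations in six steps. *SIAM Rev.* 40, 1998.

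[7] A. Eremenko, P. Yuditskii. Comb functions. *Contemp. Math.* 578, 2012.

[8] B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor, F. Pedregosa. Super-acceleration with cyclical step-sizes. *AISTATS*, 2022.

[9] A. Goujon, S. Neumayer, P. Bohra, S. Ducotterd, M. Unser. A neural-network-based convex regularizer for inverse problems. arXiv:2211.12461.

[10] S. Goyal, R. Rongali, R. Ray, B. Póczos. Generalization guarantees on data-driven tuning of gradient descent with Langevin updates. arXiv:2604.13130.

[11] A. Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. *Linear Algebra Appl.* 113, 1989.

[12] K. Gregor, Y. LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.

[13] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan. Big-Step-Little-Step: Efficient gradient methods for objectives with multiple scales. arXiv:2111.03137.

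[14] C. Musco, C. Musco, A. Sidford. Stability of the Lanczos method for matrix function approximation. arXiv:1708.07788.

[15] S. Takabe, T. Wadayama. Theoretical interpretation of learned step size in deep-unfolded gradient descent. arXiv:2001.05142.

[16] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.* 32, 1953.
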